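# An Elementary Proof of the Sampling Complexity of TD in RKHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Zou et al. (2025), the convergence rate of kernel temporal-difference (TD) learning in a reproducing kernel Hilbert space (RKHS) under an entropy condition. There are three steps: (i) a volume comparison bounds the effective dimension, (ii) a fourth moment compares empirical and population norms, and (iii) one quadratic identity gives both the contraction of the iteration and the error of its limit. The only tail bound used is Markov's inequality. We recover both conclusions of the theorem under fewer assumptions, improve the power of the effective horizon, and bound the population error as well. The regularization level and iteration count printed in the theorem need correction. A counterexample shows that our corrections are necessary, up to factors $n^{o(1)}$.

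## 1 Introduction

TD learning (Sutton, 1988) supplies the value estimates used by natural policy gradient (NPG) and proximal policy optimization. Zou et al. (2025) study a TD critic that takes gradient steps in an RKHS on a batch of $n$ one-step transitions. Their main theorem (Theorem 9; all numbering refers to the September 2025 arXiv version) bounds the empirical error and the RKHS norm of this critic in terms of the entropy of the RKHS. Their rates for particular kernels and their sampling rule for NPG rest on it.

Their argument combines a representer theorem, a chaining inequality, peeling, a four-case analysis and a separate eigenvalue study of the iteration matrix. The central difficulty is that the empirical TD operator need not be symmetric or positive. They address it by applying the central limit theorem to the estimation error. That function depends on the sample, so a uniform estimate is needed instead.

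In this paper, we reduce the nonsymmetric operator to two ordinary sample covariances through the identity

$$2x(x-y)-(x-y)^2=x^2-y^2. \tag{1}$$

Our contributions are:

- **A self-contained proof.** Appendices A–D use no empirical process theory, no matrix concentration theorem and no case analysis.
- **Stronger conclusions.** The power of the effective horizon drops from $(2+\beta)/(2+2\beta)$ to $1/(1+\beta)$, where $\beta$ is the entropy exponent. The same rate holds in $L_2$, with no kernel-specific sampling inequality. Two of the four original assumptions are not needed.
- **A necessary correction.** As printed, the theorem allows too much regularization and too few iterations, and is false (Proposition 7). We keep the algorithm and the step size, choose a smaller $\lambda$ within the printed upper bound, and multiply the logarithmic iteration count by a factor of order $1/\lambda$.

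## 2 Related Studies

The closest earlier work is Duan et al. (2024), who obtain optimal rates for regularized kernel least-squares TD under stationary sampling, using localized empirical processes. Like them and Zou et al., we test the estimating equation against the error. Berthier et al. (2022) analyze online kernel TD under source conditions, with rates that do not exploit entropy. They also show that the regularized population dynamics contract in RKHS norm at rate $\lambda$.

Positivity of the population TD operator goes back to Tsitsiklis and Van Roy (1997) and drives the analysis of Bhandari et al. (2018). Our use of (1) is a sample version of the Dirichlet-form identities of Ollivier (2018) and Liu and Olshevsky (2021).

Effective dimension and normalization by the regularized covariance come from ridge regression (Zhang, 2005; Caponnetto and De Vito, 2007; Hsu et al., 2014). The link between entropy and eigenvalues is classical (Carl and Stephani, 1990; Steinwart et al., 2009). Our fourth-moment computation is a low-order case of the trace moment method (see Tropp, 2016). Mourtada and Rosasco (2022) give an elementary analysis of ridge regression, which corresponds to discount zero and relies on a positive empirical operator. Our counterexample uses the familiar fact that $t$ gradient steps act like a ridge penalty $1/t$ (Yao et al., 2007). We claim none of these tools as new. Our contribution is to combine them into a short proof for the TD iterates.

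## 3 Preliminaries

***Markov Decision Process.*** Fix an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ and a policy $\pi$, and write $\omega=(s,a)$. The data are $n$ independent copies $(\omega_0^{(i)},\omega_1^{(i)})$ of the pair generated by

$$s_0\sim\mu_0,\qquad a_0\sim\pi(\cdot|s_0),\qquad s_1\sim P(\cdot|s_0,a_0),\qquad a_1\sim\pi(\cdot|s_1).$$

The action-value function $Q=Q^\pi$ satisfies the Bellman equation $Q(\omega_0)=r(\omega_0)+\gamma\,\mathbb E[Q(\omega_1)\mid\omega_0]$. We write

$$\|f\|_2^2=\mathbb E f(\omega_0)^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n f(\omega_0^{(i)})^2.$$

**Assumption 1.** There is $c>0$ with $c\gamma<1$ and $P(s'|s,a)\le c^2\mu_0(s')$ for all $s,a,s'$.

Put $\rho=1-c\gamma$, so that $1/\rho$ is the effective horizon. The law of $\omega_1$ is at most $c^2$ times that of $\omega_0$. Hence

$$\gamma^2\,\mathbb E f(\omega_1)^2\le(c\gamma)^2\|f\|_2^2\le(1-\rho)\|f\|_2^2. \tag{2}$$

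***RKHS.*** Let $\mathcal H$ be the separable RKHS of a bounded measurable kernel $K$, and let $\Phi(\omega)=K(\omega,\cdot)$. As in Zou et al., $Q\in\mathcal H$ throughout. Unmarked inner products and norms, including operator norms, are those of $\mathcal H$. We rescale so that $K(\omega,\omega)\le1$, which gives $\|f\|_2\le\|f\|_\infty\le\|f\|$.

The covariance $\Sigma=\mathbb E[\Phi(\omega_0)\otimes\Phi(\omega_0)]$ has trace at most one and satisfies $\langle f,\Sigma f\rangle=\|f\|_2^2$. For $\tau>0$, define

$$\Sigma_\tau=\Sigma+\tau I,\qquad \|f\|_\tau^2=\|\Sigma_\tau^{1/2}f\|^2=\|f\|_2^2+\tau\|f\|^2,\qquad N(\tau)=\operatorname{tr}(\Sigma\Sigma_\tau^{-1}).$$

The number $N(\tau)$ is the effective dimension.

***Covering Number.*** Let $H(\delta)$ be the logarithm of the least number of sup-norm balls of radius $\delta$ needed to cover the unit ball of $\mathcal H$.

**Assumption 2.** There are $C_0>0$, $\beta\in[0,1)$ and $\kappa\ge0$ with $H(\delta)\le C_0\delta^{-2\beta}|\log\delta|^{2\kappa}$ for $0<\delta\le1/4$.

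We exclude $\beta=\kappa=0$, since bounded entropy forces $\mathcal H=\{0\}$. The letter $C$ denotes constants that depend only on $C_0,\beta,\kappa$.

**Lemma 3.** *Under Assumption 2, $N(\tau)\le C\tau^{-\beta}\log^{2\kappa}(e/\tau)$ for $0<\tau\le1$.*

Our two assumptions are Assumptions 6 and 5 of Zou et al. We do not use their two-sided density bounds or their RKHS bounds on $r$ and $P$.

## 4 Policy Evaluation

We first write the estimator and the iteration in operator form, then state the convergence results. All proofs are in the appendix.

### 4.1 Optimization Formulation

Define

$$\hat Af=\frac1n\sum_{i=1}^n\bigl(f(\omega_0^{(i)})-\gamma f(\omega_1^{(i)})\bigr)\Phi(\omega_0^{(i)}),\qquad \hat r=\frac1n\sum_{i=1}^n r(\omega_0^{(i)})\Phi(\omega_0^{(i)}).$$

The estimator $\hat Q$ is the kernel ridge regression, with penalty $\lambda>0$, of its own targets $r(\omega_0^{(i)})+\gamma\hat Q(\omega_1^{(i)})$. Its first-order condition is

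$$(\hat A+\lambda I)\hat Q=\hat r. \tag{3}$$

Rearranging (3) gives $\hat Q=\sum_i b_i^\pi\Phi(\omega_0^{(i)})$, where

$$\lambda n\,b_i^\pi=r(\omega_0^{(i)})+\gamma\hat Q(\omega_1^{(i)})-\hat Q(\omega_0^{(i)}).$$

This is the coefficient vector $\mathbf b^\pi$ of Zou et al. We write $|\mathbf b|$ for the Euclidean norm.

### 4.2 Kernel Temporal-Difference Learning

Take step size $\eta=h/n$ and weight decay $\alpha=\eta\lambda n=h\lambda$. The kernel TD update is

$$f_{t+1}=(1-\alpha)f_t-h(\hat Af_t-\hat r). \tag{4}$$

Its fixed points are exactly the solutions of (3).

### 4.3 Convergence Analysis of Kernel TD

The analysis uses one event, on which the two sample covariances are close to their means.

**Lemma 4.** *Let Assumption 1 hold and let $\tau\ge1/n$. With probability at least $1-2048N(\tau)/(n\rho^2\tau)^2$, every $f\in\mathcal H$ satisfies*

$$\bigl|\|f\|_n^2-\|f\|_2^2\bigr|\le\frac\rho4\|f\|_\tau^2,\qquad \frac{\gamma^2}{n}\sum_{i=1}^n f(\omega_1^{(i)})^2\le(1-\rho)\|f\|_2^2+\frac\rho4\|f\|_\tau^2. \tag{5}$$

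On this event, the optimization error and the statistical error follow from a single deterministic inequality. Let $\xi=\hat r-\hat AQ$ denote the noise.

**Proposition 5 (Error decomposition).** *Let $0<\tau\le1$, $\lambda=\rho\tau$ and $0<h\le1/2$. If (5) holds for all $f$, then (3) has a unique solution, and*

$$\|f_t-\hat Q\|\le e^{-\alpha t/2}\|f_0-\hat Q\|,\qquad \|\hat Q-Q\|_\tau\le\frac4\rho\|\Sigma_\tau^{-1/2}\xi\|+4\sqrt\tau\,\|Q\|.$$

Computing the variance of $\xi$ now gives the main theorem. Put

$$v_n=n^{-\frac1{2+2\beta}}(\log n)^{\frac\kappa{1+\beta}},\qquad \tau_n=\rho^{-\frac2{1+\beta}}v_n^2.$$

**Theorem 6.** *Let Assumptions 1 and 2 hold, let $n\ge3$, and let $\tau_n\le\tau\le1$. Run (4) with $\lambda=\rho\tau$ and $0<h\le1/2$.*

*(i) Let $p\in(0,1)$. With probability at least $1-p-C/(n\rho^2\tau)$, equation (3) has a unique solution and, for all $f_0\in\mathcal H$ and $t\ge0$,*

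$$\max\bigl\{\|f_t-Q\|_n,\ \|f_t-Q\|_2,\ \sqrt\tau\,\|f_t-Q\|\bigr\}\le C\sqrt{\tau/p}\,\|Q\|+2e^{-\alpha t/2}\|f_0-\hat Q\|. \tag{6}$$

*(ii) Take $\tau=\tau_n$. Suppose that either $f_0=0$ and $t\ge\alpha^{-1}\log n$, or*

$$Q\ne0,\qquad f_0=\sum_i b_{0,i}\Phi(\omega_0^{(i)}),\qquad t\ge\frac2\alpha\log\frac{n\,|\mathbf b_0-\mathbf b^\pi|}{\|Q\|}.$$

*Then, as $n\to\infty$,*

$$\|f_t-Q\|_n+\|f_t-Q\|_2\le\mathcal O_p\Bigl(\rho^{-\frac1{1+\beta}}v_n\Bigr)\|Q\|,\qquad \|f_t\|\le\mathcal O_p(1)\|Q\|. \tag{7}$$

Theorem 9 of Zou et al. concludes that

$$\|f_t-Q\|_n\le\mathcal O_p\Bigl(\rho^{-\frac{2+\beta}{2+2\beta}}v_n\Bigr)\|Q\|,\qquad \|f_t\|\le\mathcal O_p(1)\|Q\|. \tag{8}$$

Since $\rho\le1$, both bounds follow from (7). The $L_2$ bound in (7) also turns known entropy estimates directly into generalization rates:

| RKHS | $(\beta,\kappa)$ | Rate in (7) |
|---|---|---|
| Fixed finite dimension | $(0,1/2)$ | $\rho^{-1}\sqrt{(\log n)/n}$ |
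| Sobolev of order $m>d/2$ on $[0,1]^d$ (Birman and Solomjak, 1967) | $(d/(2m),0)$ | $(n\rho^2)^{-m/(2m+d)}$ |
| Gaussian on $[0,1]^d$ (Kühn, 2011) | $(0,(d+1)/2)$ | $\rho^{-1}n^{-1/2}(\log n)^{(d+1)/2}$ |

**The printed tuning.** Zou et al. state (8) for a constant $h$, for $\lambda=\mathcal O(\rho^{\beta/(2+2\beta)}v_n)$, and for $t\ge C_2\log n|\mathbf b_0-\mathbf b^\pi|$ with $C_2$ universal. Our $\lambda$ obeys their upper bound, because

$$\rho\tau_n\le\rho\sqrt{\tau_n}=\rho^{\beta/(1+\beta)}v_n.$$

It is, however, of order $v_n^2$ rather than $v_n$, and our iteration count carries the factor $1/\alpha$. No proof can avoid these two changes.

**Proposition 7.** *There is a fixed instance satisfying all four assumptions of Zou et al., with $\rho=1$, $\beta=1/2$ and $\kappa=0$, that has the following properties. Let $f_0=0$, $0<h\le1/2$, $0<\lambda\le1$, and fix $0<\theta<2/3$. If $\min\{t,1/\lambda\}\le n^\theta$, then*

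$$n^{1/3}\|f_t-Q\|_n\to\infty\quad\text{in probability}.$$

*Moreover, $|\mathbf b^\pi|\le1$ whenever $\lambda\ge1/n$.*

In this instance (8) claims the rate $n^{-1/3}$. That rate fails for every $t$ when $\lambda\asymp v_n=n^{-1/3}$. For every $\lambda\in[1/n,1]$, it also fails at $t=\lceil C_2\log n\rceil$. This $t$ meets the printed condition whether $|\mathbf b_0-\mathbf b^\pi|$ is read inside or outside the logarithm. A larger constant $h$ reduces to this case on scaling the kernel down. Theorem 6 uses $1/\lambda=n^{2/3}$ and $t\asymp n^{2/3}\log n$ here, so both powers of $n$ are sharp.

## 5 Policy Improvement

The critic enters NPG through a mirror descent inequality. For completeness we record it, with the standard exponential-weights proof (compare Even-Dar et al., 2009; Liu et al., 2019).

Let $\nu^*$ be a stationary state distribution of an optimal policy $\pi^*$. Let $V^\pi$ be the value function of $\pi$, and put $\mathcal R[\pi]=\mathbb E_{\nu^*}V^\pi$. Given bounded critics $f^{(k)}$ and steps $\Delta_k>0$, set $\pi^{k+1}\propto\pi^k\exp(\Delta_kf^{(k)})$. Write

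$$\epsilon_k=\|f^{(k)}-Q^{\pi^k}\|_\infty,\qquad B=\frac{\|r\|_\infty}{1-\gamma},\qquad L_k=\mathbb E_{\nu^*}\mathrm{KL}(\pi^*\|\pi^k).$$

**Proposition 8.** *With sums and minimum over $0\le k\le k^*$,*

$$(1-\gamma)\min_k\bigl(\mathcal R[\pi^*]-\mathcal R[\pi^k]\bigr)\le\frac{L_0+2\sum_k\Delta_k\epsilon_k+\frac12B^2\sum_k\Delta_k^2}{\sum_k\Delta_k}.$$

Theorem 12 of Zou et al. is printed with the two rewards in the opposite order, which makes its left side nonpositive. Proposition 8 is the informative version, and also differs by the factor $1-\gamma$ and by $B^2/2$ in place of $B$. We do not rederive their kernel-specific NPG schedules or their corollary for tables that grow with $n$.

## 6 Conclusions

The convergence rate of kernel TD follows from a volume bound, two moment computations and a quadratic identity. The same argument controls the empirical, population and RKHS errors of the last iterate. The iteration is geometric with ratio at most $1-\alpha/2$, and in general it needs polynomially many steps in $n$.

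# Appendix

## A Proof of Lemma 3

Let $m(x)$ count the eigenvalues of $\Sigma$ that exceed $x$. Then $m(x)=0$ for $x\ge1$. For $0<x<1$, every $f$ in the span of the corresponding eigenvectors satisfies $\|f\|_\infty\ge\|f\|_2\ge\sqrt x\,\|f\|$.

In the unit ball of this span, take a maximal set of points at mutual distances greater than $1/2$. The balls of radius $1/2$ around them cover the unit ball, so by volume there are at least $2^{m(x)}$ points. No sup-norm ball of radius $\sqrt x/4$ contains two of them. Therefore

$$m(x)\log2\le H(\sqrt x/4)\le Cx^{-\beta}\log^{2\kappa}(e/x).$$

Sum the identity $\sigma/(\sigma+\tau)=\int_0^{\sigma/\tau}(1+y)^{-2}dy$ over the eigenvalues $\sigma$ of $\Sigma$. Since $\log(e/(\tau y))\le\log(e/\tau)(1+|\log y|)$, we get

$$N(\tau)=\int_0^\infty\frac{m(\tau y)}{(1+y)^2}\,dy\le C\tau^{-\beta}\log^{2\kappa}(e/\tau)\int_0^\infty\frac{(1+|\log y|)^{2\kappa}}{y^\beta(1+y)^2}\,dy.$$

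The last integral is finite because $0\le\beta<1$. ∎

## B Proof of Lemma 4

Let $u$ be either $\Sigma_\tau^{-1/2}\Phi(\omega_0)$ or $\gamma\Sigma_\tau^{-1/2}\Phi(\omega_1)$. In both cases $\|u\|^2\le1/\tau$ and $\mathbb E[u\otimes u]\preceq\Sigma\Sigma_\tau^{-1}$, where the second case uses (2).

Put $X=u\otimes u-\mathbb E[u\otimes u]$ and $V=\mathbb EX^2$. The operator $X$ is a difference of two positive operators of trace at most $1/\tau$, so it is trace class and $\|X\|\le1/\tau$. Also

$$0\preceq V\preceq\mathbb E\bigl[\|u\|^2\,u\otimes u\bigr]\preceq\tau^{-1}\Sigma\Sigma_\tau^{-1}.$$

Thus $\|V\|\le1/\tau$ and $\operatorname{tr}V\le N(\tau)/\tau$. It follows that

$$\operatorname{tr}V^2\le N(\tau)/\tau^2,\qquad \mathbb E\operatorname{tr}X^4\le\tau^{-2}\operatorname{tr}V\le N(\tau)/\tau^3.$$

Let $Z=\frac1n\sum_iX_i$ be the average over the sample, and expand $\mathbb E\operatorname{tr}Z^4$. A term vanishes if some index occurs exactly once. There remain $n$ terms with one index and $3n(n-1)$ terms with two pairs of indices. Each paired term has expectation at most $\mathbb E\operatorname{tr}(X_1^2X_2^2)=\operatorname{tr}V^2$. This follows from cyclicity of the trace and the Cauchy–Schwarz bound

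$$\operatorname{tr}(X_1X_2X_1X_2)\le\|X_1X_2\|_{\mathrm{HS}}^2=\operatorname{tr}(X_1^2X_2^2).$$

Since $Z$ is self-adjoint and $n\tau\ge1$,

$$\mathbb E\|Z\|^4\le\mathbb E\operatorname{tr}Z^4\le\frac{N(\tau)}{(n\tau)^3}+\frac{3N(\tau)}{(n\tau)^2}\le\frac{4N(\tau)}{(n\tau)^2}.$$

By Markov's inequality, $\|Z\|\le\rho/4$ for both choices of $u$ with the stated probability. Evaluating the two quadratic forms at $\Sigma_\tau^{1/2}f$ and applying (2) gives (5). ∎

## C Proof of Proposition 5

Write $x_i=f(\omega_0^{(i)})$ and $y_i=\gamma f(\omega_1^{(i)})$. Then $\langle f,\hat Af\rangle=\frac1n\sum_ix_i(x_i-y_i)$. Since $\|\Phi\|\le1$, we also have $\|\hat Af\|^2\le\frac1n\sum_i(x_i-y_i)^2$. By (1), (5) and $\lambda=\rho\tau$,

$$2\langle f,\hat Af\rangle-\|\hat Af\|^2\ \ge\ \frac1n\sum_{i=1}^n(x_i^2-y_i^2)\ \ge\ \rho\|f\|_2^2-\frac\rho2\|f\|_\tau^2\ =\ \frac\rho2\|f\|_\tau^2-\lambda\|f\|^2. \tag{9}$$

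**Contraction.** By (9), $\|f-\hat Af\|^2\le(1+\lambda)\|f\|^2$, so $\|I-\hat A\|\le1+\lambda/2$. The linear part of (4) is $(1-\alpha-h)I+h(I-\hat A)$, and $\alpha+h=h(1+\lambda)\le1$. Its norm is therefore at most

$$1-\alpha-h+h(1+\lambda/2)=1-\alpha/2.$$

So (4) has a unique fixed point $\hat Q$, and the first bound follows.

**Error of the limit.** The difference $D=\hat Q-Q$ satisfies $(\hat A+\lambda I)D=\xi-\lambda Q$. Using (9), Cauchy–Schwarz and $\sqrt\tau\,\|D\|\le\|D\|_\tau$,

$$\frac\rho4\|D\|_\tau^2\le\langle D,(\hat A+\lambda I)D\rangle=\langle D,\xi-\lambda Q\rangle\le\|D\|_\tau\bigl(\|\Sigma_\tau^{-1/2}\xi\|+\rho\sqrt\tau\,\|Q\|\bigr).$$

This gives the second bound. ∎

## D Proof of Theorem 6

(i) We have $\tau\ge\tau_n\ge1/n$, so $\log(e/\tau)\le2\log n$. The condition $\tau\ge\tau_n$ is equivalent to $\tau^{-\beta}(\log n)^{2\kappa}\le n\rho^2\tau$. Lemma 3 therefore gives

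$$N(\tau)\le Cn\rho^2\tau.$$

By Lemma 4, (5) fails with probability at most $C/(n\rho^2\tau)$.

By the Bellman equation, $\xi=\frac1n\sum_i\varepsilon_i\Phi(\omega_0^{(i)})$, where

$$\varepsilon_i=\gamma Q(\omega_1^{(i)})-\gamma\,\mathbb E\bigl[Q(\omega_1^{(i)})\mid\omega_0^{(i)}\bigr].$$

Given $\omega_0^{(i)}$, this residual has mean zero and variance at most $\|Q\|_\infty^2\le\|Q\|^2$. The summands of $\xi$ are thus independent and centered, and

$$\mathbb E\|\Sigma_\tau^{-1/2}\xi\|^2\le\frac{\|Q\|^2}{n}\,\mathbb E\|\Sigma_\tau^{-1/2}\Phi(\omega_0)\|^2=\frac{N(\tau)}n\|Q\|^2\le C\rho^2\tau\|Q\|^2.$$

By Markov's inequality and Proposition 5, with the stated probability we have both (5) and

$$\|\hat Q-Q\|_\tau\le C\sqrt{\tau/p}\,\|Q\|. \tag{10}$$

Since $\tau\le1$, Proposition 5 also gives $\|f_t-\hat Q\|_\tau\le\sqrt2\,e^{-\alpha t/2}\|f_0-\hat Q\|$. Under (5), each of $\|f\|_n$, $\|f\|_2$ and $\sqrt\tau\,\|f\|$ is at most $\sqrt2\,\|f\|_\tau$. The triangle inequality now proves (6).

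(ii) Under the first stopping rule, $e^{-\alpha t/2}\le n^{-1/2}$, and (10) gives $\|f_0-\hat Q\|=\|\hat Q\|\le Cp^{-1/2}\|Q\|$. Under the second, $\|f_0-\hat Q\|\le\sqrt n\,|\mathbf b_0-\mathbf b^\pi|$, so $e^{-\alpha t/2}\|f_0-\hat Q\|\le n^{-1/2}\|Q\|$.

As $n^{-1/2}\le\sqrt{\tau_n}$, the right side of (6) is at most $C\sqrt{\tau_n/p}\,\|Q\|$ under either rule. Finally, $\tau_n\to0$ and $(\beta,\kappa)\ne(0,0)$, so $n\rho^2\tau_n=\tau_n^{-\beta}(\log n)^{2\kappa}\to\infty$. The failure probability is at most $p+o(1)$ for every $p$, which proves (7). ∎

## E Proof of Proposition 7

**The instance.** Let $\mathcal S=\mathcal A=[0,1]$ and $\gamma=0$. Let the initial distribution, the policy and all transitions be uniform. Let $\mathcal H$ have the orthonormal basis

$$e_0(s,a)=\frac12,\qquad e_j(s,a)=\frac{\cos(\pi js)}{2j}\quad(j\ge1).$$

Then $K(\omega,\omega)=\sum_je_j(\omega)^2<1$. The $e_j$ are also orthogonal in $L_2$, with $\|e_j\|_2=1/(\sqrt8\,j)$ for $j\ge1$. The norm of $\mathcal H$ is equivalent to the first-order Sobolev norm on $[0,1]$, whose unit ball has sup-norm entropy $\mathcal O(1/\delta)$ (Birman and Solomjak, 1967).

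Take $Q=r=\sum_{k\ge1}e_{2^k}/(2k)$, so that $\|Q\|\le1$. The uniform policy is optimal, all densities equal one, and $P(s'|\cdot,\cdot)=2e_0\in\mathcal H$. Hence all four assumptions of Zou et al. hold, with $c=1$, $\beta=1/2$ and $\kappa=0$.

**The error.** Here $0\preceq\hat A\preceq I$ and $\hat r=\hat AQ$. Thus $f_t=\hat Ag(\hat A)Q$, where for $x\in[0,1]$,

$$0\le g(x)=h\sum_{l=0}^{t-1}\bigl(1-h(x+\lambda)\bigr)^l\le\min\Bigl\{t,\frac1{x+\lambda}\Bigr\}.$$

In particular, $0\le xg(x)\le1$ and $xg(x)^2\le n^\theta$. The first bound gives $\|f_t-Q\|\le1$. The second gives, for $j\ge1$,

$$|\langle f_t,e_j\rangle|\le\|\hat A^{1/2}g(\hat A)Q\|\,\|e_j\|_n\le\frac{n^{\theta/2}}{2j}.$$

Let $\ell=\log_2n$, and choose $j=2^k$ with $2\ell n^{\theta/2}\le j<4\ell n^{\theta/2}$. For large $n$ we have $1\le k\le\ell$. Then $\langle Q,e_j\rangle\ge1/(2\ell)$, while $|\langle f_t,e_j\rangle|\le1/(4\ell)$. By orthogonality in $L_2$,

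$$\|f_t-Q\|_2\ge\frac{\|e_j\|_2}{4\ell}\ge\frac{n^{-\theta/2}}{46\,\ell^2}.$$

Lemmas 3 and 4 with $\tau=n^{-2/3}$ show that, with probability tending to one,

$$\|f_t-Q\|_n^2\ge\tfrac34\|f_t-Q\|_2^2-\tfrac14n^{-2/3}.$$

The divergence follows because $\theta<2/3$.

**The coefficients.** Let $E:\mathcal H\to\mathbb R^n$ be evaluation at the points $\omega_0^{(i)}$. Then $\mathbf b^\pi=(EE^*+\lambda nI)^{-1}EQ$, so

$$|\mathbf b^\pi|\le\sup_{x\ge0}\frac{x}{x^2+\lambda n}=\frac1{2\sqrt{\lambda n}}.$$

This is at most one when $\lambda\ge1/n$. ∎

## F Proof of Proposition 8

We may assume $L_0<\infty$. Write $\langle f,\pi\rangle_{\mathcal A}=\int f(s,a)\,\pi(da|s)$. The Bellman equation and the stationarity of $\nu^*$ give

$$\mathbb E_{\nu^*}\langle Q^\pi,\pi^*\rangle_{\mathcal A}=\mathbb E_{\nu^*}\langle r,\pi^*\rangle_{\mathcal A}+\gamma\mathcal R[\pi].$$

Taking $\pi=\pi^*$ shows that the first term on the right equals $(1-\gamma)\mathcal R[\pi^*]$. Hence

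$$\mathbb E_{\nu^*}\langle Q^\pi,\pi^*-\pi\rangle_{\mathcal A}=(1-\gamma)\bigl(\mathcal R[\pi^*]-\mathcal R[\pi]\bigr).$$

By the update rule,

$$L_k-L_{k+1}=\mathbb E_{\nu^*}\Bigl[\Delta_k\langle f^{(k)},\pi^*\rangle_{\mathcal A}-\log\langle e^{\Delta_kf^{(k)}},\pi^k\rangle_{\mathcal A}\Bigr].$$

Replacing $f^{(k)}$ by $Q^{\pi^k}$ changes the right side by at most $2\Delta_k\epsilon_k$. Hoeffding's lemma states that $\log\mathbb Ee^{\Delta Y}\le\Delta\,\mathbb EY+\Delta^2B^2/2$ whenever $|Y|\le B$. Applying it to $Q^{\pi^k}(s,\cdot)$ under $\pi^k$ gives

$$L_k-L_{k+1}\ge(1-\gamma)\Delta_k\bigl(\mathcal R[\pi^*]-\mathcal R[\pi^k]\bigr)-2\Delta_k\epsilon_k-\tfrac12\Delta_k^2B^2.$$

Sum over $k$ and use $L_{k^*+1}\ge0$. ∎
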